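\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{A Note on Momentum in Spectral and Schatten Steepest Descent:\\
Sharp Stepsize Thresholds and Rates}
\author{Claude}
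\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much momentum can speed up steepest descent on quadratics in the Schatten $p$-norms, $2<p\le\infty$, which lead from gradient descent to the spectral optimizer behind Muon. With condition number $\kappa$ and the best constant parameters, heavy-ball momentum needs $\kappa^{1-1/(2p)}$ iterations, up to a logarithm, and Nesterov momentum needs $\kappa^{p/(p+2)}$. The upper bounds are dimension-free and come with matching divergent examples. The two kinds of momentum are therefore polynomially separated for every finite $p>2$, and neither accelerates in the spectral norm. In that norm, for the usual momentum values, the heavy-ball stepsize threshold is exactly $2/L$, the same as without momentum.
\end{abstract}

\section{Introduction}
The Muon optimizer \citep{jordan2024} averages gradients in a momentum buffer and then orthogonalizes the result. Up to a scalar, this is a steepest descent step in the spectral norm \citep{carlson2015,bernstein2024}. Consider the problem
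\[
\min_{X\in\RR^{m\times n}} f(X)=\E_\xi[F(X,\xi)],\qquad m\ge n,
\]
and a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Given a gradient or mini-batch gradient $G_t$ at $X_t$, steepest descent with momentum is
\begin{equation}\label{eq:scheme}
\begin{aligned}
&B_t\leftarrow\beta B_{t-1}+(1-\beta)G_t,\\
&D_t\leftarrow B_t\ \ \text{(heavy ball)}\qquad\text{or}\qquad D_t\leftarrow\beta B_t+(1-\beta)G_t\ \ \text{(Nesterov)},\\
&X_{t+1}\leftarrow X_t-\eta J(D_t).
\end{aligned}
\end{equation}
Here $\|J(D)\|=\|D\|_*$ and $\langle J(D),D\rangle=\|D\|_*^2$, so the step minimizes $\langle D_t,\Delta\rangle+\frac1{2\eta}\|\Delta\|^2$. For the Schatten $p$-norm, with $1/p+1/q=1$ and reduced SVD $D=USV^\top$, we take $J(D)=\|D\|_*^{2-q}US^{q-1}V^\top$. The case $p=2$ is gradient descent with momentum. The case $p=\infty$ is Muon with its step multiplied by the nuclear norm of $D_t$.

\citet[Theorem 3.1]{li2025} study the heavy-ball version for $p=\infty$ and $L$-smooth $f$, under the condition $\eta\le\frac1{8L}\sqrt{(1-2\beta)/(2\beta)}$. This range shrinks as $\beta$ grows and is empty for $\beta\ge1/2$. Euclidean theory suggests the opposite. On quadratics, the stable range is $\eta L<2(1+\beta)/(1-\beta)$, and these longer steps are what reduce the iteration count from $\kappa$ to $\sqrt\kappa$ \citep{polyak1964}. We ask how much of this benefit survives a change of norm.

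Let $\cQ_p(\mu,L)$ be the class of convex quadratics, on matrices of any size, that have a finite minimum $f^*$ and satisfy, in the Schatten $p$-norm,
\begin{equation}\label{eq:class}
\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|,\qquad \|\nabla f(X)\|_*^2\ge2\mu\,(f(X)-f^*).
\end{equation}
Put $\kappa=L/\mu$. We use the Polyak--\L ojasiewicz inequality because strong convexity would force $\kappa$ to grow with the dimension when $p>2$. A \emph{run} is a trajectory of \eqref{eq:scheme} with exact gradients, an arbitrary $X_1$, and a buffer $B_0$ equal to the gradient at an arbitrary point. This includes $B_0=0$. We define two quantities.
\begin{itemize}
\item The \emph{threshold} $\tau(\beta)$ is the supremum of the values $\eta L$ for which $f(X_t)\to f^*$ on every run, for every $f\in\bigcup_{\mu>0}\cQ_p(\mu,L)$.
\item The \emph{complexity} $\cT(\kappa)$ is the infimum of the values $T$ for which some pair $(\eta,\beta)$ gives $f(X_t)-f^*=O(e^{-t/T})$ on every run, for every $f\in\cQ_p(\mu,L)$.
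\end{itemize}
Throughout, $\alpha=1-\beta$ and $R=f(X_1)-f^*$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $p$ and may change from line to line.

\begin{theorem}\label{thm:main}
Let $2<p\le\infty$. For all $\beta\in[0,1)$ and all sufficiently large $\kappa$, heavy-ball momentum satisfies
\[
\frac{c\,\alpha^{-1/(2p-1)}}{\log(2/\alpha)}\le\tau(\beta)\le C\alpha^{-1/(2p-1)},\qquad
c\,\kappa^{1-\frac1{2p}}\le\cT(\kappa)\le C\kappa^{1-\frac1{2p}}\log\kappa,
\]
and Nesterov momentum satisfies
\[
\tau(\beta)\asymp\alpha^{-2/p},\qquad \cT(\kappa)\asymp\kappa^{\frac p{p+2}}.
\]
For $p=\infty$ the exponents are read as limits and the logarithms can be dropped. In this case the heavy-ball threshold is exactly $2$ for $\beta=0.9$, for $\beta=0.95$, and for all $\beta\ge0.96$.
\end{theorem}

The table compares these orders with the classical ones. The heavy-ball complexity exponent jumps from $1/2$ to $3/4$ as soon as $p$ exceeds $2$.
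\begin{center}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{heavy ball}&\multicolumn{2}{c}{Nesterov}\\
&threshold&complexity&threshold&complexity\\
\midrule
$p=2$ (classical)&$\alpha^{-1}$&$\kappa^{1/2}$&$\alpha^{-1}$&$\kappa^{1/2}$\\
$2<p<\infty$&$\alpha^{-1/(2p-1)}$&$\kappa^{1-1/(2p)}$&$\alpha^{-2/p}$&$\kappa^{p/(p+2)}$\\
$p=\infty$ (spectral)&$1$&$\kappa$&$1$&$\kappa$\\
\bottomrule
\end{tabular}
\end{center}

The analyses of \citet{li2025} and \citet{shen2025} treat the lag $B_t-\nabla f(X_t)$ as an error, so they show no gain from momentum when gradients are exact. Without momentum, the threshold $2/L$ for quadratics in general norms appears in \citet{islamov2026}. For normalized Muon on quadratics, see \citet{gonon2026}. The exponent $p/(p+2)$ is familiar from smooth convex minimization over $\ell_p$ balls \citep{nemirovskii1985,guzman2015}, and \citet{pethick2026} analyzes an accelerated method in Schatten norms. Those methods are different from \eqref{eq:scheme}, and the lower bounds of \citet{guzman2015} use nonquadratic functions. Euclidean heavy ball is known to cycle on nonquadratic functions \citep{lessard2016}, and cycles on roots of unity rule out its acceleration there \citep{goujaud2023}. Our divergent examples build on that idea. To our knowledge, neither the accelerated heavy-ball rate nor the matching lower bounds in Theorem~\ref{thm:main} were known.

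\section{Convergence of heavy ball and its exact spectral threshold}

We begin with a guarantee that needs no convexity and holds in every norm. Its proof uses the energy function of Hamiltonian descent \citep{maddison2018,chen2024}.

\begin{theorem}\label{thm:two}
Let $\|\cdot\|$ be any norm. Let $f$ have a finite infimum $f^*$ and satisfy the first inequality of \eqref{eq:class}, and suppose $\E\|G_t-\nabla f(X_t)\|_*^2\le\varsigma^2$. If $\varepsilon=1-\eta L/2>0$, then for every $\beta\in[0,1)$ heavy ball with $B_0=0$ satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(X_t)\|_*^2\le\frac9{\alpha^2}\left(\frac{2R}{\eta\varepsilon T}+\frac{\varsigma^2}{\varepsilon^2}\right).
\]
With exact gradients, $\nabla f(X_t)\to0$ for every $B_0$.
\end{theorem}
\begin{proof}
Write $b_t=\|B_t\|_*$ and $n_t=\|G_t-\nabla f(X_t)\|_*$. Since $\alpha G_t=B_t-\beta B_{t-1}$,
\[
\alpha\langle G_t,J(B_t)\rangle\ge b_t^2-\beta b_tb_{t-1}\ge\alpha b_t^2+\tfrac\beta2(b_t^2-b_{t-1}^2).
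\]
Smoothness and the bound $b_tn_t\le\frac\varepsilon2b_t^2+\frac1{2\varepsilon}n_t^2$ now give
\[
f(X_{t+1})+\frac{\eta\beta}{2\alpha}b_t^2\le f(X_t)+\frac{\eta\beta}{2\alpha}b_{t-1}^2-\frac{\eta\varepsilon}2b_t^2+\frac\eta{2\varepsilon}n_t^2.
\]
For $B_0=0$, summing yields $\sum_{t\le T}\E b_t^2\le2R/(\eta\varepsilon)+T\varsigma^2/\varepsilon^2$. With exact gradients, it yields $\sum_tb_t^2<\infty$ for any $B_0$. Both claims follow from $\|\nabla f(X_t)\|_*^2\le3(b_t^2+b_{t-1}^2)/\alpha^2+3n_t^2$.
\end{proof}

In the setting of \citet[Section 3]{li2025}, with nuclear-norm variance $\sigma^2$ and batch size $K$, one has $\varsigma^2\le n\sigma^2/K$. Their bound $O(R/T+n\sigma^2/K)$ therefore holds for every fixed $\beta<1$ and $\eta<2/L$. We next show that the constant $2$ is exact.

\begin{theorem}\label{thm:exact}
Let $p=\infty$, and suppose that
\begin{equation}\label{eq:interval}
e^{-6/(k^2-1)}\le\beta\le\cos(\pi/k)\quad\text{for some integer }k\ge3.
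\end{equation}
If $\eta L>2$, then there are an $L$-smooth convex quadratic on $2k\times2k$ matrices and a heavy-ball run on which $\|\nabla f(X_t)\|_*$ grows geometrically. Condition \eqref{eq:interval} holds for $\beta=0.9$, for $\beta=0.95$, and for all $\beta\in[0.96,1)$.
\end{theorem}
\begin{proof}
We work with sequences on $\mathbb Z_{2k}$, and call $x$ antiperiodic if $x(t+k)=-x(t)$. Let $s$ be the antiperiodic sequence equal to $1$ on $\{1,\dots,k\}$. Let $\theta=\pi/k$, and let $\Pi$ be the orthogonal projection onto the span of $\cos\theta t$ and $\sin\theta t$. For $\lambda\in[0,1]$ set $A=(1-\lambda)I+\lambda\Pi$, which commutes with shifts.

Over the cube $\|x\|_\infty\le1$, the quantity $\langle x,\Pi x\rangle=\frac1k\max_\varphi\big(\sum_tx(t)\cos(\theta t+\varphi)\big)^2$ is maximized by the shifts of $s$. So is $\langle x,x\rangle$, and hence so is $\langle x,Ax\rangle$. Also $\Pi s$ is a positive multiple of $\sin(\theta(t-\frac12))$, so $As>0$ on $\{1,\dots,k\}$.

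For $\rho\ge1$, let $x$ and $b$ be the antiperiodic solutions of
\[
\rho\,x(t+1)=x(t)-s(t),\qquad b(t)=\beta\rho^{-1}b(t-1)+\alpha(Ax)(t).
\]
They are unique and continuous in $(\lambda,\rho)$, because the shift has no positive eigenvalue on antiperiodic sequences. Suppose that $\sgn b=s$. Put $a=1/(\eta\|b\|_1)$ and $f(X)=\frac a2\langle\diag X,A\diag X\rangle$. Then
\[
X_t=\rho^t\diag\big(x(t+i)\big)_{i\in\mathbb Z_{2k}},\qquad B_t=a\rho^t\diag\big(b(t+i)\big)_{i\in\mathbb Z_{2k}}
\]
is a run, and $f$ has smoothness constant $a\langle s,As\rangle$. It suffices to find $\lambda$ and $\rho>1$ such that $\sgn b=s$ and $\langle s,As\rangle/\|b\|_1$ is arbitrarily close to $2$.

First take $\rho=1$. Then $b$ is affine in $\lambda$, and
\begin{equation}\label{eq:second}
(1+\beta)b(t)-b(t+1)-\beta b(t-1)=\alpha(As)(t).
\end{equation}
At $\lambda=1$, the solution is a positive multiple of $\sin(\theta(t-\frac12)+\psi)$, where $\psi=\arctan\big(\frac{1-\beta}{1+\beta}\cot\frac\theta2\big)$. The assumption $\beta\le\cos\theta$ says that $\psi\ge\theta/2$, so $b(k)\le0$.

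At $\lambda=0$ we have $x(t)=k/2+1-t$ for $1\le t\le k$, and so
\[
(1+\beta^k)\,b(k)=\alpha\sum_{j=0}^{k-1}\beta^j(j+1-k/2).
\]
Write $\beta=e^{-r}$ and $g(y)=\frac y2\coth\frac y2=1+\sum_{l\ge1}\frac{2y^2}{y^2+4\pi^2l^2}$. As a function of $y^2$, $g$ is strictly concave with initial slope $1/12$. Therefore
\[
\frac{\sum_{j<k}j\beta^j}{\sum_{j<k}\beta^j}=\frac{k-1}2-\frac{g(kr)-g(r)}r>\frac{k-1}2-\frac{(k^2-1)r}{12}\ge\frac k2-1,
\]
which gives $b(k)>0$. Thus $b(k)$ vanishes at some $\lambda_0\in(0,1]$ and is positive for $\lambda<\lambda_0$.

At $\lambda_0$ we have $b(0)=b(k)=0$. By \eqref{eq:second}, $b$ has no local minimum in $\{1,\dots,k-1\}$, so it is positive there. Summing the recursion for $b$ over $1\le t\le k$ gives $\|b\|_1=\langle Ax,s\rangle$. Since $x-s$ is a shift of $x$, we also have $\langle x-s,A(x-s)\rangle=\langle x,Ax\rangle$. Hence $\langle s,As\rangle=2\langle Ax,s\rangle=2\|b\|_1$. Taking $\lambda$ slightly below $\lambda_0$, and then $\rho$ slightly above $1$, gives the required parameters.

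Finally, $k=7$ covers $\beta=0.9$ and $k=10$ covers $\beta=0.95$. For $k\ge12$ we have $-\log\cos(\pi/k)\le5/k^2\le6/((k+1)^2-1)$. So consecutive intervals in \eqref{eq:interval} overlap, and they cover $[e^{-6/143},1)\supset[0.96,1)$.
\end{proof}

The divergent runs in this note start from a chosen buffer. The next lemma shows that the standard choice $B_0=0$ does not prevent divergence once any noise is allowed.

\begin{lemma}\label{lem:noise}
Suppose that $\|\nabla f(X_t)\|_*$ grows geometrically on some run of either version of \eqref{eq:scheme}. For every $\sigma>0$ and every batch size $K$, there are an unbiased gradient oracle with variance at most $\sigma^2$ and a starting point such that, with $B_0=0$, $\E\|\nabla f(X_t)\|_*^2$ grows geometrically.
\end{lemma}
\begin{proof}
Let $(X_t,B_t)$ be the given run and $\rho>1$ its growth factor. From a zero buffer, the gradient estimate $B_1/\alpha$ produces the buffer $B_1$ and some direction $D_1'$. Start at $X_1'=X_2+\eta J(D_1')$, and put $\Xi=K(B_1/\alpha-\nabla f(X_1'))$. Let each sample be $\nabla f(X)+\xi$, where $\xi=\pm\Xi$ with probability $\varepsilon$ each and $\xi=0$ otherwise. With probability at least $\varepsilon(1-2\varepsilon)^{Kt}$, the first sample has noise $\Xi$ and all other samples up to time $t$ have none. On this event the iterates follow the given run from time $2$ on. Choose $\varepsilon$ so small that $2\varepsilon\|\Xi\|_*^2\le\sigma^2$ and $\rho^2(1-2\varepsilon)^K>1$.
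\end{proof}

\section{Accelerated convergence in Schatten norms}

From now on gradients are exact, $\|\cdot\|_*$ is the Schatten $q$-norm with $1\le q<2$, and $|\cdot|$ is the Euclidean norm. We set
\[
\gamma=\eta\alpha,\qquad \nu=\frac2q-1=1-\frac2p,\qquad \delta=\min(\alpha,\eta\mu).
\]
The members of $\cQ_p(\mu,L)$ are exactly the functions $f(X)=f^*+\frac12|Q^*(X-X^*)|^2$, where $Q:\RR^d\to\RR^{m\times n}$ is linear and
\[
\mu|u|^2\le\|Qu\|_*^2\le L|u|^2.
\]
On a run we can write $B_t=Qu_t$ and $D_t=Qy_t$. Define
\[
\phi(u)=\tfrac12\|Qu\|_*^2,\qquad z_t=Q^*J(Qy_t),\qquad v_t=u_t-u_{t-1},\qquad w_t=u_t-\beta u_{t-1}.
\]
Then $w_t=\alpha Q^*(X_t-X^*)$, and \eqref{eq:scheme} becomes
\begin{equation}\label{eq:dual}
v_{t+1}=\beta v_t-\gamma z_t,\qquad\text{equivalently}\qquad w_{t+1}=w_t-\gamma z_t,
\end{equation}
with $y_t=u_t$ for heavy ball and $y_t=u_t+\beta v_t$ for Nesterov. Since $Q^*$ is onto, every solution of \eqref{eq:dual} comes from a run. In other words, the buffer performs a Euclidean momentum method on the nonquadratic function $\phi$. We will use that $z_t\in\partial\phi(y_t)$ and
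\begin{equation}\label{eq:basic}
\langle z_t,y_t\rangle=2\phi(y_t),\qquad\langle z_t,u\rangle\le\phi(y_t)+\phi(u),\qquad|z_t|^2\le2L\phi(y_t).
\end{equation}

Both convergence proofs track the quantities
\[
\cL_t=2\phi(u_t)+\frac{|v_t|^2+|w_t|^2}{2\gamma},\qquad \cD_t=\phi(u_t)+\frac{|v_t|^2}{2\gamma}.
\]
From $w_t=\alpha u_t+\beta v_t$ and $\mu|u_t|^2\le2\phi(u_t)$ we get $\cL_t\le(3+\frac{2\alpha}{\eta\mu})\cD_t$, so
\begin{equation}\label{eq:coercive}
\alpha\cD_t\ge\delta\cL_t/5.
\end{equation}
Moreover $f(X_t)-f^*\le\frac\eta\alpha\cL_t$. If $B_0=0$ and $\gamma L\le1$, then $u_1=v_1=w_1$ and $\frac\eta\alpha\cL_1\le4R$. In that case the next two theorems give the nonasymptotic bound $f(X_t)-f^*\le Ce^{-c\delta t}R$.

We need one fact about Schatten norms. \citet{heinavaara2025} proved that every two-dimensional real subspace of the Schatten $q$-class is isometric to a subspace of $L_q$. That is, for any matrices $B,V$ of the same size there are real functions $b,v\in L_q$ with
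\begin{equation}\label{eq:plane}
\|xB+yV\|_*^q=\int|xb+yv|^q\qquad\text{for all }x,y\in\RR.
\end{equation}
(Rectangular matrices reduce to Hermitian ones by the usual dilation.) Let $\Phi=\|\cdot\|_*^q$, which is differentiable for $q>1$. The scalar inequality and \eqref{eq:plane} then give
\begin{equation}\label{eq:bregman}
0\le\Phi(B+V)-\Phi(B)-\langle\nabla\Phi(B),V\rangle\le C\|V\|_*^q.
\end{equation}
If $\|V\|_*=\|B'-B\|_*$, then convexity and \eqref{eq:bregman} imply
\[
\langle\nabla\Phi(B')-\nabla\Phi(B),V\rangle\le\Phi(B'+V)-\Phi(B')-\langle\nabla\Phi(B),V\rangle\le C\|V\|_*^q.
\]
Consequently
\begin{equation}\label{eq:holder}
\|\nabla\Phi(B')-\nabla\Phi(B)\|\le C\|B'-B\|_*^{q-1}.
\end{equation}

We treat Nesterov momentum first, since its proof is short. It trades H\"older smoothness for a small error, as in \citet{nesterov2015}.

\begin{theorem}\label{thm:nes}
Let $2<p\le\infty$ and $f\in\cQ_p(\mu,L)$. If $\eta L\le c\,\alpha^{-2/p}$, then every Nesterov run satisfies $\cL_{t+1}\le(1-\delta/5)\cL_t$.
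\end{theorem}
\begin{proof}
For all matrices $B,V$,
\[
\tfrac12\|B+V\|_*^2\le\tfrac12\|B\|_*^2+\langle J(B),V\rangle+C\big(\|B\|_*^{2-q}\|V\|_*^q+\|V\|_*^2\big).
\]
If $q=1$ or $\|V\|_*\ge\|B\|_*$, this follows from the triangle inequality. Otherwise normalize $\|B\|_*=1$ and combine \eqref{eq:bregman} with $(1+x)^{2/q}\le1+\frac2qx+x^2$ for $x\ge-1$. By Young's inequality, the last term above is at most $\frac\alpha4\|B\|_*^2+C\alpha^{-\nu}\|V\|_*^2$.

Apply this with $B=Qy_t$ and $V=-\gamma Qz_t$. Since $u_{t+1}=y_t-\gamma z_t$ and $\gamma L\le c\alpha^\nu$, we get
\[
2\phi(u_{t+1})\le(2+\alpha)\phi(y_t)-\gamma|z_t|^2.
\]
Next, $\beta v_t=y_t-u_t$ and $w_t=y_t-\beta u_t$. Expanding the squares in \eqref{eq:dual} and using \eqref{eq:basic},
\begin{align*}
\frac{|v_{t+1}|^2}{2\gamma}&\le\frac{\beta|v_t|^2}{2\gamma}+\phi(u_t)-\phi(y_t)+\frac\gamma2|z_t|^2,\\
\frac{|w_{t+1}|^2}{2\gamma}&\le\frac{|w_t|^2}{2\gamma}+\beta\phi(u_t)-(1+\alpha)\phi(y_t)+\frac\gamma2|z_t|^2.
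\end{align*}
The three inequalities add up to $\cL_{t+1}\le\cL_t-\alpha\cD_t$. Now use \eqref{eq:coercive}.
\end{proof}

Heavy ball needs a different argument. Its energy balance contains the error of the trapezoidal rule,
\[
e_t=\tfrac12\|B_t\|_*^2-\tfrac12\|B_{t-1}\|_*^2-\tfrac12\langle J(B_t)+J(B_{t-1}),B_t-B_{t-1}\rangle.
\]
A step of length $1/M$ can have error of order $M^{-q}$, when singular values pass through zero. The key lemma says that, along a slowly turning path, $M$ consecutive steps together cost almost no more than one such step.

\begin{lemma}\label{lem:defect}
Let $1<q<2$ and $M\ge2$. Let $B_0,\dots,B_M$ be any matrices, and put $V_t=B_t-B_{t-1}$. If $\|B_t\|_*\le1$, $\|V_t\|_*\le1/M$ and $\|V_{t+1}-V_t\|_*\le1/M^2$ throughout, then
\[
\sum_{t=1}^M|e_t|\le CM^{-q}\log M.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a quantity that increases along lines.} Let $\omega(s)=1-(1+s)^{q-2}$, so that $0\le\omega(s)\le\min(1,s)$. Define
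\begin{align*}
\epsilon(B,V)&=\Phi(B+V)-\Phi(B)-\tfrac12\langle\nabla\Phi(B+V)+\nabla\Phi(B),V\rangle,\\
\Psi(B,V)&=\int_0^\infty\frac{\omega(s)}{s^{q+1}}\Big[2s\langle\nabla\Phi(B),V\rangle-\Phi(B+sV)+\Phi(B-sV)\Big]\,ds.
\end{align*}
We claim that
\begin{equation}\label{eq:monotone}
|\Psi(B,V)|\le C\|V\|_*^q,\qquad|\epsilon(B,V)|\le C\big(\Psi(B+V,V)-\Psi(B,V)\big).
\end{equation}
Both $\epsilon$ and $\Psi$ depend linearly on the function $s\mapsto\Phi(B+sV)$. By \eqref{eq:plane} and Fubini's theorem, it suffices to prove \eqref{eq:monotone} for scalars. By homogeneity and symmetry we may take $(B,V)=(b,1)$.

Let $\chi(r)=2qr-|1+r|^q+|1-r|^q$. For $r>0$ we have $\chi'(r)>0$, by concavity of $x^{q-1}$ if $r\le1$ and by its subadditivity if $r>1$. Thus $0<\chi(r)\le C\min(r,r^2)$. Substituting $s=|b|r$ gives
\[
\Psi(b,1)=\int_0^\infty\sgn(b)\,\omega(|b|r)\,\frac{\chi(r)}{r^{q+1}}\,dr.
\]
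This integral converges absolutely, with a bound independent of $b$. The function $b\mapsto\sgn(b)\omega(|b|r)$ has derivative $(2-q)r(1+|b|r)^{q-3}>0$. Keeping only $r\in[1,2]$, we obtain
\[
\Psi(b+1,1)-\Psi(b,1)\ge c(1+|b|)^{q-3}.
\]
On the other hand $|\epsilon(b,1)|\le C(1+|b|)^{q-3}$. This is clear for $|b|\le2$, and for $|b|>2$ it is the usual error bound of the trapezoidal rule. So \eqref{eq:monotone} holds.

\emph{Step 2: the cost of turning.} The gradient in $V$ of the bracket defining $\Psi$ is
\[
s\big[2\nabla\Phi(B)-\nabla\Phi(B+sV)-\nabla\Phi(B-sV)\big].
\]
By \eqref{eq:holder} and the oddness of $\nabla\Phi$, its norm is at most $Cs\min(s\|V\|_*,\|B\|_*)^{q-1}$. So for $\|B\|_*\le1$, the function $\Psi(B,\cdot)$ is Lipschitz on $\{\|V\|_*\le1/M\}$ with constant
\[
C\int_0^\infty\min(1,s)\,s^{-q}\min(s/M,1)^{q-1}\,ds\le CM^{1-q}\log M.
\]
Put $\epsilon_t=\epsilon(B_{t-1},V_t)$. Summing \eqref{eq:monotone} and regrouping,
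\begin{equation}\label{eq:sumeps}
\sum_{t=1}^M|\epsilon_t|\le CM^{-q}+C\sum_{t=1}^{M-1}\big|\Psi(B_t,V_t)-\Psi(B_t,V_{t+1})\big|\le CM^{-q}\log M.
\end{equation}

\emph{Step 3: from the $q$th power to the square.} Let $a_t=\|V_t\|_*$ and $r_t=\|B_t\|_*+a_t$. Times with $a_t=0$ can be ignored. We show that
\begin{equation}\label{eq:power}
|e_t|\le|\epsilon_t|+Ca_t^{q+1}r_t^{1-q}.
\end{equation}
If $a_t\ge\|B_t\|_*/2$, then $|e_t|\le Ca_t^2$ and $r_t\asymp a_t$, which suffices. Otherwise let $g(s)=\Phi(B_{t-1}+sV_t)$ on $[0,1]$. Then $g\asymp r_t^q$, $|g'|\le Cr_t^{q-1}a_t$ and $|g'(1)-g'(0)|\le Ca_t^q$. Let $k_0,k_1$ be the derivatives of $x\mapsto\frac12x^{2/q}$ at $g(0),g(1)$, and let $\bar k\in[0,1]$ be its divided difference between these points. Direct expansion gives
\[
e_t=\bar k\,\epsilon_t+\Big(\bar k-\frac{k_0+k_1}2\Big)\frac{g'(0)+g'(1)}2-\frac14(k_1-k_0)\big(g'(1)-g'(0)\big).
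\]
By Taylor's theorem, the last two terms are at most $Ca_t^3/r_t$ and $Ca_t^{q+1}r_t^{1-q}$ in absolute value. Since $a_t\le r_t$, this proves \eqref{eq:power}.

\emph{Step 4: passages near zero are brief.} For powers of two $a$ and $r$, group together the times with $a_t\in(a/2,a]$ and $r_t\in(r/2,r]$. A nonempty group has $a\le2r$, $a\le2/M$ and $r\le2$. If $t$ and $t+j$ lie in the same group, then $\|B_{t+j}-B_t-jV_t\|_*\le j^2/M^2$ gives
\[
ja/2\le2r+j^2/M^2.
\]
Hence $j\le aM^2/4$ implies $j\le8r/a$. The group therefore has at most
\[
\Big(1+\frac{8r}a\Big)\Big(1+\frac4{aM}\Big)\le\frac{Cr}{a^2M}
\]
elements, and it contributes at most $Ca^{q-1}r^{2-q}/M$ to $\sum_ta_t^{q+1}r_t^{1-q}$. The two geometric series in $a$ and $r$ sum to at most $CM^{-q}$. Together with \eqref{eq:sumeps} and \eqref{eq:power}, this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:hb}
Let $2<p<\infty$ and $f\in\cQ_p(\mu,L)$. If $\alpha\le c$ and $\eta L\le c\,\alpha^{-1/(2p-1)}/\log(2/\alpha)$, then every heavy-ball run satisfies $\cL_t\le Ce^{-c\delta t}\cL_1$.
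\end{theorem}
\begin{proof}
Let $M=\lceil C_0(\alpha^{-1}\log(2/\alpha))^{1/(q+1)}\rceil$, where $C_0$ is a large constant fixed below. Since $1-\frac1{2p-1}=\frac2{q+1}<1$, the hypotheses with $c$ small enough give $\gamma L\le M^{-2}$ and $\alpha\le1/(2M)$.

We use a modified energy of the kind familiar from the leapfrog integrator,
\[
\cE_t=2\phi(u_t)-\langle z_t,v_t\rangle+\frac{1+\beta}{4\gamma}\Big(|v_t|^2+\frac{|w_t|^2}\beta\Big).
\]
By \eqref{eq:basic}, $|\langle z_t,v_t\rangle|\le\cD_t/M$, so $\cE_t\asymp\cL_t$. Put $\bar v_t=v_{t+1}+v_t$. By the definition of $e_{t+1}$, the quantity $2\phi(u_t)-\langle z_t,v_t\rangle$ changes in one step by $2e_{t+1}+\langle z_t,\bar v_t\rangle$. From \eqref{eq:dual},
\[
\gamma z_t=-\tfrac{1+\beta}2(v_{t+1}-v_t)-\tfrac\alpha2\bar v_t,\qquad
2\beta\bar v_t=(1+\beta)(w_{t+1}+w_t-2\alpha u_t)+\alpha\gamma z_t.
\]
These identities give two expressions for the same inner product:
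\begin{align*}
\tfrac12\langle z_t,\bar v_t\rangle&=-\frac{1+\beta}{4\gamma}\big(|v_{t+1}|^2-|v_t|^2\big)-\frac\alpha{4\gamma}|\bar v_t|^2,\\
\tfrac12\langle z_t,\bar v_t\rangle&=-\frac{1+\beta}{4\beta\gamma}\big(|w_{t+1}|^2-|w_t|^2\big)-\frac{\alpha(1+\beta)}\beta\phi(u_t)+\frac{\alpha\gamma}{4\beta}|z_t|^2.
\end{align*}
Adding them and using $\gamma|z_t|^2\le2\phi(u_t)$, we obtain
\begin{equation}\label{eq:energy}
\cE_{t+1}\le\cE_t+2e_{t+1}-\alpha\phi(u_t)-\frac\alpha{4\gamma}|\bar v_t|^2.
\end{equation}
By convexity, $2e_{t+1}\le\langle z_{t+1}-z_t,v_{t+1}\rangle\le C(\cE_t+\cE_{t+1})/M$. For large $C_0$ this gives the crude bound
\begin{equation}\label{eq:crude}
\cE_{t+1}\le(1+C/M)\,\cE_t.
\end{equation}

Now consider a window $t\le s\le t+M$. Let $b$ be the maximum of $\|B_s\|_*$ on it, and let $a$ be the maximum of $\|V_s\|_*$ for $t<s\le t+M$, where $V_s=Qv_s$. Inside the window, \eqref{eq:dual} gives $\|V_{s+1}-V_s\|_*\le\alpha a+b/M^2$. The average of these $V_s$ has norm at most $2b/M$. Therefore $a\le2b/M+M(\alpha a+b/M^2)$, and so
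\[
a\le6b/M,\qquad\|V_{s+1}-V_s\|_*\le4b/M^2.
\]
In particular $\|B_s\|_*\ge b/2$ for a constant fraction of the times $s\in[t,t+M)$. If $b>0$, Lemma~\ref{lem:defect} applies to the matrices $B_s/(6b)$. In all cases,
\[
\sum_{s=t}^{t+M-1}|e_{s+1}|\le\frac{C\log M}{M^{q+1}}\sum_{s=t}^{t+M-1}\phi(u_s)\le\frac\alpha4\sum_{s=t}^{t+M-1}\phi(u_s),
\]
where the last step holds for $C_0$ large, because $\log M\le\log(2/\alpha)$.

Since $(1+\beta)v_s=\bar v_s+\gamma z_s$, we have $\frac12\phi(u_s)+|\bar v_s|^2/(4\gamma)\ge c\cD_s$. Summing \eqref{eq:energy} over the window and using \eqref{eq:coercive} and \eqref{eq:crude},
\[
\cE_{t+M}\le\cE_t-c\delta\sum_{s=t}^{t+M-1}\cE_s\le\cE_t-c\delta M\,\cE_{t+M}.
\]
As $\delta M\le1$, each window contracts $\cE$ by a factor $e^{-c\delta M}$. The remaining times are covered by \eqref{eq:crude}.
\end{proof}

\section{Divergence beyond the thresholds}

We now build runs that spiral outward. For a solution of \eqref{eq:dual} of the form $u_t=\zeta^tu_0$ with $\zeta\in\mathbb C$, we have $y_t=\Lambda(\zeta)u_t$, where $\Lambda=1$ for heavy ball and $\Lambda(\zeta)=1+\beta-\beta/\zeta$ for Nesterov. Equation \eqref{eq:dual} then reads
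\[
\gamma z_t=H(\zeta)y_t,\qquad H(\zeta)=\frac{1+\beta-\zeta-\beta/\zeta}{\Lambda(\zeta)}.
\]
So the gradient of $\phi$ must trail the position by a prescribed angle. On the unit circle, the tangent of this angle is $\lag(\theta)=-\im H(e^{i\theta})/\re H(e^{i\theta})$. With $0<\theta<\pi$ and $x=1-\cos\theta$, direct computation gives
\begin{align}
H(e^{i\theta})&=(1+\beta)x-i\alpha\sin\theta&&\text{(heavy ball)},\label{eq:Hhb}\\
H(e^{i\theta})&=\frac{x(\alpha+2\beta^2+2\beta x)-i(\alpha+2\beta x)\sin\theta}{1+2\beta(1+\beta)x}&&\text{(Nesterov)}.\label{eq:Hnes}
\end{align}
In both cases $\re H$ and the lag are positive.

Fix finitely many frequencies $\theta_j\in(0,\pi)$, all multiples of $2\pi/N$. Write $\avg$ for the average over $t\in\mathbb Z_N$, and let $h(b)=\sgn(b)|b|^{q-1}$, with $h(0)=0$. A \emph{wave} is a sequence
\[
b(t)=\sum_ja_j\cos(\theta_jt+\varphi_j),\qquad0\le a_j\le1,
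\]
in which at most two $a_j$ are nonzero. Its \emph{gain} at $\theta_j$ is $a_j\avg[h(b(t))\sin(\theta_jt+\varphi_j)]$. For a finite family of waves with positive weights, let $I_j$ be the weighted sum of their gains at $\theta_j$. Let $A_j$ be the total weight of the waves with $a_j\ne0$.

\begin{lemma}\label{lem:spiral}
Suppose that $I_j\ge4\lag(\theta_j)A_j>0$ for every $j$. Put
\[
P_j=\frac{I_j}{\lag(\theta_j)},\qquad\lambda_j=\re H(e^{i\theta_j})\Big(\frac{P_j}{\sum_lP_l}\Big)^\nu.
\]
Then some $f\in\cQ_p\big(c\gamma^{-1}\min_j\lambda_j,\ C\gamma^{-1}\sum_j\lambda_j\big)$ has a run on which $f(X_t)-f^*$ grows geometrically.
\end{lemma}
\begin{proof}
Let $\zeta_j=\rho e^{i\theta_j}$. Choose $\rho>1$ so close to $1$ that $\re H(\zeta_j)$ and $-\im H(\zeta_j)/\re H(\zeta_j)$ are within a factor $4/3$ of their values at $\rho=1$. Denote the weight of a wave by $\omega$, and set
\[
c_j=\sum_{\text{waves}}\omega\,a_j\avg\big[h(b(t))e^{-i(\theta_jt+\varphi_j)}\big].
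\]
Then $\im c_j=-I_j$ and $|\re c_j|\le2A_j\le P_j/2$.

For each $j$, add the pure wave $\cos\theta_jt$ to the family. By evenness it leaves $\im c_j$ unchanged. It increases $\re c_j$ by its weight times $\avg|\cos\theta_jt|^q\in[\frac12,1]$. So there is a weight in $[P_j/4,4P_j]$ that makes $c_j$ a positive multiple of $H(\zeta_j)$. We use this enlarged family from now on.

For a complex vector $x=(x_j)$, regarded as a real vector of twice the length, let $Q_0x$ be the diagonal matrix with entries
\[
(\omega/N)^{1/q}\sum_ja_j\re\big(x_je^{i(\theta_js+\varphi_j)}\big),
\]
one for each wave and each $s\in\mathbb Z_N$. Then
\begin{equation}\label{eq:normQ}
\|Q_0x\|_*^q\asymp\sum_jP_j|x_j|^q.
\end{equation}
The lower bound comes from the pure waves, and the upper bound from the triangle inequality. In particular $S=\|Q_0\mathbf 1\|_*^q\asymp\sum_jP_j$.

At $x(t)=(\zeta_j^t)_j$, the entries of $Q_0x(t)$ are $\rho^t(\omega/N)^{1/q}b(s+t)$. The formula for $J$ therefore gives
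\[
\big(Q_0^*J(Q_0x(t))\big)_j=S^\nu c_j\zeta_j^t.
\]
Define $r_j>0$ by $r_j^2=\gamma S^\nu c_j/H(\zeta_j)$, and let $Qy=Q_0\big((y_j/r_j)_j\big)$. For $y_t=(r_j\zeta_j^t)_j$ we obtain $\gamma z_{t,j}=H(\zeta_j)y_{t,j}$. Hence $u_{t,j}=y_{t,j}/\Lambda(\zeta_j)$ solves \eqref{eq:dual}. On this run $|w_t|$ is a positive multiple of $\rho^t$, and $f(X_t)-f^*=|w_t|^2/(2\alpha^2)$.

Finally, $P_j^{2/q}/r_j^2\asymp\lambda_j/\gamma$. By \eqref{eq:normQ}, $\|Qy\|_*$ is comparable to the $\ell_q$ norm of $(\sqrt{\lambda_j/\gamma}\,|y_j|)_j$. Bounding this below by the $\ell_2$ norm and above by the $\ell_1$ norm gives the stated class.
\end{proof}

A single frequency is enough for heavy ball. The look-ahead of Nesterov momentum requires a larger lag. We supply it by producing gain at a fixed frequency and passing it down through a chain of lower frequencies.

\begin{theorem}\label{thm:div}
Let $2<p\le\infty$ and $\gamma L\le4$.
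\begin{enumerate}
\item[(a)] If $\eta L\ge C\alpha^{-1/(2p-1)}$, then heavy ball has a geometrically divergent run on some $f\in\cQ_p(cL,L)$.
\item[(b)] If $\eta L\ge C\alpha^{-2/p}$, then Nesterov momentum has a geometrically divergent run on some $f\in\cQ_p(c\alpha L,L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take one frequency $\theta=\pi/k$ with $k\ge2$, and one wave $\cos(\theta t+\varphi)$ of weight $1$. For almost every $\varphi$ its gain is $-g'(\varphi)/q$, where $g(\varphi)=\avg|\cos(\theta t+\varphi)|^q$ is even and Lipschitz. The Fourier coefficient of $g$ at frequency $2k$ equals that of $|\cos|^q$, which is
\[
\frac{\Gamma(q+1)}{2^q\,\Gamma(1+q/2+k)\,\Gamma(1+q/2-k)}.
\]
By the reflection formula, its absolute value is $\asymp k^{-q-1}$ for $1\le q<2$. Since $g'$ is odd, some $\varphi$ gives gain at least $ck^{-q}$.

By \eqref{eq:Hhb}, $\lag(\theta)\le\alpha k$. So Lemma~\ref{lem:spiral} applies whenever $\alpha k^{q+1}\le c$, and it has $\lambda_1\asymp k^{-2}$. With $k=\lceil C_1/\sqrt{\gamma L}\rceil$ for a large constant $C_1$, the resulting function lies in $\cQ_p(cL,L)$. The hypothesis reads $\gamma L\ge C\alpha^{2/(q+1)}$, which ensures $\alpha k^{q+1}\le c$.

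(b) By \eqref{eq:Hnes}, uniformly for $\beta\ge1/2$ and $\sqrt\alpha\le\theta<\pi$,
\begin{equation}\label{eq:lagnes}
\re H(e^{i\theta})\asymp\theta^2,\qquad\lag(\theta)\asymp\sin\theta.
\end{equation}
We use the frequencies $\theta_j=\pi3^{-j}$ for $j_0\le j\le\ell$, together with $\theta_\star=\pi-\theta_{j_0}$. Here $j_0\ge2$ is a large constant and $\ell>j_0$. For now assume $\theta_\ell\ge\sqrt\alpha$, which also gives $\beta\ge1/2$. Let $m_q$ be the mean of $|\cos x|^q$ over the circle.

\emph{The source wave.} Let $\varphi=\pi/3$ and $b(t)=\cos(\theta_{j_0}t+\varphi)+\cos(\theta_\star t+\varphi)$. With $x=\theta_{j_0}t$, this equals $2\cos\varphi\cos x$ for even $t$ and $-2\sin\varphi\sin x$ for odd $t$. On each parity class, the averages defining the gains are Riemann sums of fixed functions of bounded variation. Evaluating the integrals shows that the gains at $\theta_{j_0}$ and at $\theta_\star$ are both $g_0+O(\theta_{j_0})$, where
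\[
g_0=2^{q-2}m_q\big(\cos^{q-1}\varphi\,\sin\varphi-\sin^{q-1}\varphi\,\cos\varphi\big).
\]
This number is positive because $q<2$ and $\tan\varphi>1$.

\emph{The transfer waves.} Let $\beta_\varepsilon(x)=\cos x+\varepsilon\cos(3x+\pi/2)$. The mean of $h(\cos x)\cos3x$ over the circle is $4m_{q+2}-3m_q=\frac{q-2}{q+2}m_q<0$. By dominated convergence we can fix $\varepsilon\in(0,1)$, depending only on $q$, such that $\varepsilon h(\beta_\varepsilon(x))\sin(3x+\pi/2)$ has mean $-g_1<0$. The function $h(\beta_\varepsilon)\beta_\varepsilon'$ is the derivative of $|\beta_\varepsilon|^q/q$, so it has mean zero. It follows that $h(\beta_\varepsilon(x))\sin x$ has mean $3g_1$.

For $j_0<j\le\ell$, use the wave $\beta_\varepsilon(\theta_jt)$. By the same Riemann sum estimate, its gain is $3g_1+O(\theta_j)$ at $\theta_j$ and $-g_1+O(\theta_j)$ at $\theta_{j-1}$.

\emph{The weights.} Let $\omega_j=3^j+3^{j_0}$. Give the $j$th transfer wave the weight $\omega_j$, and the source wave the weight $3g_1\omega_{j_0}/g_0$. Since $\theta_j\omega_j\le2\pi$, we have
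\begin{align*}
I_j&=g_1(3\omega_j-\omega_{j+1})+O(1)=2g_13^{j_0}+O(1)\qquad(j_0\le j<\ell),\\
I_\ell&=3g_1\omega_\ell+O(1),\qquad I_\star=3g_1\omega_{j_0}+O(1).
\end{align*}
By \eqref{eq:lagnes}, every product $\lag(\theta_j)A_j$ is $O(1)$, including the one for $j=\star$. The constants in all these $O(1)$ terms are independent of $j_0$ and $\ell$. So the hypothesis of Lemma~\ref{lem:spiral} holds once $j_0$ is a large enough constant.

With $j_0$ fixed, we have $P_\star\asymp1$, $P_j\asymp\theta_j^{-1}$ for $j_0\le j<\ell$, and $P_\ell\asymp\theta_\ell^{-2}$. Their sum is $\asymp\theta_\ell^{-2}$, and hence
\[
\lambda_\star\asymp\theta_\ell^{2\nu},\qquad\lambda_j\asymp\theta_j^{2-\nu}\theta_\ell^{2\nu}\quad(j_0\le j<\ell),\qquad\lambda_\ell\asymp\theta_\ell^2.
\]
Since $0<\nu\le1$, the lemma gives a divergent run on a function in
\[
\cQ_p\big(c\,\theta_\ell^{2+2\nu}/\gamma,\ C_2\,\theta_\ell^{2\nu}/\gamma\big)
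\]
for some constant $C_2$. Choose the least $\ell>j_0$ with $C_2\theta_\ell^{2\nu}\le\gamma L$. Then $\theta_\ell^{2\nu}\asymp\gamma L$, because $\gamma L\le4$. The hypothesis reads $\gamma L\ge C\alpha^\nu$, so $\theta_\ell\ge\sqrt\alpha$ as assumed. The function therefore lies in $\cQ_p(c\alpha L,L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a=1/(2p-1)$ for heavy ball and $a=2/p$ for Nesterov. The claimed complexity exponent is $1/(1+a)$ in both cases.

The lower bounds on $\tau$ follow from Theorems~\ref{thm:nes} and~\ref{thm:hb}. For heavy ball with $p=\infty$ or $\alpha>c$, we use instead the bound $\tau\ge2$ of Theorem~\ref{thm:two}. For the upper bounds on $\cT$, take $\alpha=\kappa^{-1/(1+a)}$ and the largest $\eta$ allowed by Theorem~\ref{thm:nes} or~\ref{thm:hb}. Then $\delta\ge c\alpha$ for Nesterov, and $\delta\ge c\alpha/\log\kappa$ for heavy ball. For heavy ball with $p=\infty$, take $\beta=0$. The two versions then coincide, and Theorem~\ref{thm:nes} gives $\cT\le C\kappa$.

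For the converse bounds, first consider the scalar quadratics $\frac\lambda2x^2$ with $\lambda\in[\mu,L]$. On these, \eqref{eq:dual} is linear, with characteristic polynomial
\[
P_\lambda(\zeta)=\zeta^2-(1+\beta-\gamma\lambda)\zeta+\beta
\qquad\text{or}\qquad
P_\lambda(\zeta)=\zeta^2-(1-\gamma\lambda)\big((1+\beta)\zeta-\beta\big),
\]
respectively. No nonzero root equals $\beta$, so every nonzero root appears in $w_t$ on some run. Convergence therefore puts both roots in the unit disc, which forces $\gamma L=P_L(1)\le4$. Theorem~\ref{thm:div} now gives $\tau\le C\alpha^{-a}$. The exact value $2$ follows from Theorems~\ref{thm:two} and~\ref{thm:exact}.

Finally, suppose that $(\eta,\beta)$ achieves the rate $O(e^{-t/T})$ on $\cQ_p(\mu,L)$. The roots $\zeta_1,\zeta_2$ of $P_\mu$ then satisfy $|\zeta_i|^2\le e^{-1/T}$. Their product is at least $1-\alpha-\gamma\mu\ge1-\alpha-4/\kappa$. Also
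\[
\frac1{1-\zeta_1}+\frac1{1-\zeta_2}=\frac{P_\mu'(1)}{P_\mu(1)}\ge\frac\alpha{\gamma\mu}=\frac1{\eta\mu},
\]
so one root is within $2\eta\mu$ of $1$. These two facts give
\[
1-e^{-1/T}\le\min(\alpha+4/\kappa,\ 4\eta\mu).
\]
For large $\kappa$, Theorem~\ref{thm:div} shows that either $\eta L\le C\alpha^{-a}$ or $\alpha\le C/\kappa$. In both cases the right-hand side is at most $C\kappa^{-1/(1+a)}$. Thus $T\ge c\,\kappa^{1/(1+a)}$.
\end{proof}

\begin{remark}
For $\beta=0.95$, Euclidean heavy ball is stable on convex quadratics for all $\eta L<78$. By Theorem~\ref{thm:exact}, the spectral version can diverge on $20\times20$ matrices as soon as $\eta L>2$. Lemma~\ref{lem:noise} then shows that, in the stochastic setting of \citet{li2025}, no bound of the form $O(R/T+n\sigma^2/K)$ holds for any such stepsize.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} is a worst-case statement about constant parameters, and its accelerated rates are for quadratics. Three points remain open. The first is the logarithm in the heavy-ball bounds, which enters only in Step 2 of Lemma~\ref{lem:defect}. The second is the exact spectral threshold for the values of $\beta$ outside \eqref{eq:interval}, where we know only that $2\le\tau(\beta)\le C$. The third is whether the lower bounds persist when $B_0=0$ and all gradients are exact.
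\end{remark}

\end{document}
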